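# The sample cost of enlarging the region of attraction of context-aware controllers for weakly damped systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-aware controller inference stabilizes a steady state from few samples, but leaves the size of the region of attraction open. We determine how large a region can be guaranteed by continuous static feedback. We consider analytic, control-affine systems in continuous time with $N$ states, a uniformly unstable and stabilizable part, and an energy that is dissipated at a small rate $\delta$. Given the linearization, $O(N^{k-1})$ exact state and gradient samples guarantee a radius of order $\delta^{1/k}$, for fixed $k$ and fixed numbers of inputs and unstable modes. Improving this radius by more than a constant factor takes $\Omega(N^k)$ samples in the worst case, already with one input and one unstable mode. If the energy is known, both statements hold with $\delta^{1/(2k)}$ in place of $\delta^{1/k}$. The constants in the radii are independent of $N$, $k$ and $\delta$.

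## 1 Introduction

A locally stabilizing controller is useful only against disturbances that lie in its region of attraction. Werner and Peherstorfer [1] showed that such a controller can be inferred from very few samples if it acts only through the left eigenspace of the unstable eigenvalues. Their guarantee holds in a neighborhood of unspecified size. This neighborhood can be small when the stable modes are weakly damped: nonlinear terms carry stable motion into the unstable coordinates, the controller responds, and its response excites the stable modes again. For strongly nonlinear systems, [1] proposes replacing subspaces by manifolds as future work. We determine how much any continuous static feedback can gain, and how many samples the gain costs.

For linear systems, the data needed for stabilization are studied in [2, 3], and methods that exploit a small unstable subspace are analyzed in [4, 5]. The adaptive sampling scheme of [6] covers nonlinear systems, again with a local guarantee. Taylor models are used in [7] to design controllers and certify regions of attraction from data; see also the survey [8]. The bounds of [9] concern a different radius, that of an exceptional ball in which Lyapunov decrease is not certified. Basins that shrink like a power of the damping are familiar from hydrodynamic stability [10]. To our knowledge, no earlier work gives matching bounds that relate this power to the number of samples.

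We consider systems that dissipate an indefinite energy at rate $\delta$, under the uniform bounds of Section 2.1. For one input, one unstable mode, a known linearization and exact samples, the best guaranteed radii are as follows, up to constant factors.

| Samples | Energy unknown | Energy known |
|---|---|---|
| fewer than $(N-2)/4$ | $\delta$ | $\delta^{1/2}$ |
| from order $N$ to order $N^2$ | $\delta^{1/2}$ | $\delta^{1/4}$ |
| from order $N^{k-1}$ to order $N^k$ | $\delta^{1/k}$ | $\delta^{1/(2k)}$ |

A controller of the form used in [1] attains the first entry. With unknown energy, it is therefore optimal until the number of samples is proportional to $N$. With known energy, adding damping before the inference replaces each radius by its square root. The manifold that gives the further improvements is the center-stable one. The lower bounds persist even if the unstable manifold is known exactly.

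We use several classical ideas: steering onto a stable manifold [11], damping injection [12], the Lyapunov–Perron construction [13], and perturbations that vanish on the samples [14]. Our sign argument along curves of steady states is related to parity interlacing [15] and to known obstructions to continuous feedback [16]. The main new constructions are pairs of dissipative systems that agree on the data, and for which every common stabilizing feedback creates a second equilibrium close to the origin in one of them.

## 2 Preliminaries

### 2.1 Weakly damped systems near a steady state

Vectors carry the Euclidean norm $|\cdot|$ and matrices the spectral norm. The norm of a homogeneous polynomial map is its maximal norm on the unit sphere. Kellogg's inequality [17] states that a real homogeneous polynomial $q$ of degree $j$ satisfies
$$|\nabla q(x)|\le j\,\|q\|\,|x|^{j-1}. \tag{1}$$
Pairing with unit vectors extends it to vector- and matrix-valued maps.

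On the open unit ball of $\mathbb R^N$, with inputs $u\in\mathbb R^p$, consider
$$\dot x=F(x,u)=f(x)+G(x)u,\qquad f(x)=Ax+\sum_{j\ge2}f_j(x),\qquad G(x)=B+\sum_{j\ge1}G_j(x),$$
where $f_j$ and $G_j$ are homogeneous of degree $j$. Fix $M\ge12$, $0<\delta\le1/2$ and $r\ge1$. A model is *admissible* if it has the following three properties.

**(A1)** The norms of $A$, $B$, $f_j$ and $G_j$ are at most $M$.

**(A2)** The matrix $A$ has exactly $r$ eigenvalues in the closed right half-plane. Let $W\in\mathbb R^{N\times r}$ be an orthonormal basis of their left invariant subspace, so that $W^{\mathsf T}A=\widehat AW^{\mathsf T}$, and put $\widehat B=W^{\mathsf T}B$. There is a gain $\widehat K$ with $\|\widehat K\|\le M$ such that, for $t\ge0$,
$$\|e^{-\widehat At}\|\le Me^{-t/M},\qquad \|e^{(\widehat A+\widehat B\widehat K)t}\|\le Me^{-t/M}.$$

**(A3)** There is a $C^2$ function $E$, called an *energy*, with $E(0)=0$ and $\nabla E(0)=0$. Its Hessian $H$ at the origin satisfies $\|H\|\le M$ and $s^{\mathsf T}Hs\ge|s|^2/M$ on the stable subspace $\ker W^{\mathsf T}$. For $|x|\le1/2$,
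$$\|\nabla^2E(x)-H\|\le M|x|,\qquad \nabla E(x)^{\mathsf T}f(x)\le-\delta|x|^2 .$$

The last inequality holds, for example, if $f=(J(x)-D)\nabla E$ with $J$ skew-symmetric, $D\succeq\delta I$ and $|\nabla E(x)|\ge|x|$. Some condition of this kind is needed. Otherwise, an uncontrolled component $\dot h=-\delta h+h^2$ would limit every controller to radius $\delta$.

Throughout, $c$ and $C$ denote positive constants that depend only on $M$. They may change from line to line.

### 2.2 Problem formulation

A *feedback* is a continuous map $\kappa\colon\mathbb R^N\to\mathbb R^p$ with $\kappa(0)=0$. It *achieves radius* $R\in(0,1)$ for a model if the origin is Lyapunov stable for $\dot x=F(x,\kappa(x))$ and all solutions with $|x(0)|\le R$ converge to it.

A *state sample* is the value $F(x,u)$ at a chosen point. A *gradient sample* is the adjoint product $\lambda^{\mathsf T}\partial_{(x,u)}F(x,u)$ at a chosen point and in a chosen direction $\lambda$. These are the two kinds of data in [1], except that gradients may now also be sampled away from the steady state.

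We treat $(A,B)$ as known. This strengthens the lower bounds. It does not affect the order of the upper bounds for $k\ge2$, because $N$ gradient samples determine $(A,B)$.

Following [2], a data set is *informative for radius* $R$ if one feedback achieves radius $R$ for all admissible models that have the given linearization and reproduce the data. Define
$$\mathcal R(n)=\sup\{R:\ \text{every admissible model has a set of at most } n \text{ samples that is informative for radius } R\}.$$
Define $\mathcal R_E(n)$ in the same way when each model is supplied together with any one of its energies. In this case, the feedback only has to work for models that admit the supplied energy.

As in [1, Cor. 1], these definitions ask only that suitable samples exist. Upper bounds on $\mathcal R$ and $\mathcal R_E$ therefore apply to every sampling strategy, adaptive or randomized, whose result must be guaranteed.

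## 3 Inferring controllers from samples of the nonlinear terms

The construction has three parts. We add damping if the energy is known, learn a partial polynomial model, and feed back the offset from the center-stable manifold of that model.

### 3.1 Adding damping

The feedback $-\varepsilon G^{\mathsf T}\nabla E$ changes the linearization to $A_\varepsilon=A-\varepsilon BB^{\mathsf T}H$. A fixed amount of such damping preserves the bounds on the unstable dynamics, however small $\delta$ is.

**Lemma 1.** *There is $\varepsilon_0=\varepsilon_0(M)\in(0,1]$ such that, for $0\le\varepsilon\le\varepsilon_0$, the pair $(A_\varepsilon,B)$ satisfies (A2) with $2M$ in place of $M$. On its stable subspace, $s^{\mathsf T}Hs\ge|s|^2/(2M)$ and $|e^{A_\varepsilon t}s|\le2M|s|$ for $t\ge0$.*

*Proof.* Letting $x\to0$ in (A3) gives $x^{\mathsf T}HA_\varepsilon x\le x^{\mathsf T}HAx\le-\delta|x|^2$. Hence, on every invariant subspace of $A_\varepsilon$ on which $H\ge1/(2M)$, the matrix $A_\varepsilon$ is stable and $|e^{A_\varepsilon t}s|\le2M|s|$. For $\varepsilon=0$, this applies to $\ker W^{\mathsf T}$.

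Let $\Gamma$ be the boundary of $\{\operatorname{Re}z\ge1/(2M),\ |z|\le2M\}$. It encloses exactly the unstable eigenvalues of $A$. On its circular part, $\|(z-A)^{-1}\|\le1/M$. The matrix $A$ is block triangular with respect to $\operatorname{span}W\oplus\ker W^{\mathsf T}$. On the straight part of $\Gamma$, the Laplace integrals of the two exponential bounds show that the resolvents of both diagonal blocks have norm at most $C$. Thus $\|(z-A)^{-1}\|\le C$ on $\Gamma$.

For $\varepsilon\le c$, the Riesz projectors of $A_\varepsilon$ on $\Gamma$ therefore satisfy $\|\Pi_\varepsilon-\Pi_0\|\le C\varepsilon$ and have rank $r$. Put $Z=\Pi_\varepsilon^{\mathsf T}W$ and $W_\varepsilon=Z(Z^{\mathsf T}Z)^{-1/2}$. Then $\|W_\varepsilon-W\|\le C\varepsilon$, and $\ker W_\varepsilon^{\mathsf T}=\ker\Pi_\varepsilon$ is invariant. For small $\varepsilon$, we have $H\ge1/(2M)$ on this subspace, so the first paragraph applies to it.

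The reduced matrices change by at most $C\varepsilon$. By Gronwall's inequality, $\|e^{Xt}\|\le Me^{-t/M}$ implies $\|e^{(X+\Delta)t}\|\le Me^{(M\|\Delta\|-1/M)t}$. This gives (A2) with $2M$. ∎

For the rest of Section 3, set $\varepsilon=0$ if the energy is unknown and $\varepsilon=\varepsilon_0$ if it is known. The symbols $W,\widehat A,\widehat B,\widehat K$ refer to $(A_\varepsilon,B)$, and $P=I-WW^{\mathsf T}$.

### 3.2 Nonlinear coordinates for the unstable dynamics

The next lemma provides a replacement for the coordinates $W^{\mathsf T}x$. The manifold construction is standard [13]. We include it because the constants must not depend on $N$ or $\delta$.

**Lemma 2.** *Let $g\colon\mathbb R^N\to\mathbb R^N$ be $\ell$-Lipschitz, with $g(0)=0$ and $\ell\le c$. There is a $C\ell$-Lipschitz map $\psi\colon\ker W^{\mathsf T}\to\mathbb R^r$ with $\psi(0)=0$ such that*
$$\varphi(x)=W^{\mathsf T}x-\psi(Px)$$
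*has the following property. Along every $C^1$ curve with $\dot x=A_\varepsilon x+g(x)+e(t)$,*
$$|\dot\varphi-\widehat A\varphi-W^{\mathsf T}e|\le C\ell\,(|\varphi|+|e|)\quad\text{for almost all }t. \tag{2}$$

*Proof.* Let $\mathcal X$ be the space of continuous curves $z$ on $[0,\infty)$ with finite norm $\sup_te^{-t/(4M)}|z(t)|$. For $z\in\mathcal X$ and $s_0\in\ker W^{\mathsf T}$, the problem $\dot x=A_\varepsilon x+z$, $Px(0)=s_0$, has exactly one solution in $\mathcal X$. Its components $\xi=W^{\mathsf T}x$ and $s=Px$ are given by
$$\xi(t)=-\int_t^\infty e^{\widehat A(t-t')}W^{\mathsf T}z(t')\,dt',\qquad \dot s=A_\varepsilon s+PA_\varepsilon W\xi+Pz,\quad s(0)=s_0.$$
By Lemma 1, this solution is $e^{A_\varepsilon t}s_0+Lz$ for a linear operator with $\|L\|\le C$.

For $\ell\le c$, the map $x\mapsto e^{A_\varepsilon t}s_0+Lg(x)$ contracts $\mathcal X$ by a factor of at most $1/2$. Its fixed point is $C$-Lipschitz in $s_0$. Therefore
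$$\psi(s_0):=W^{\mathsf T}x(0)=W^{\mathsf T}(Lg(x))(0)$$
is $C\ell$-Lipschitz. The zero set of $\varphi$ consists of the initial states whose trajectories with $e=0$ lie in $\mathcal X$, so it is forward invariant.

Let $t\mapsto\varphi(x(t))$ be differentiable at $t_0$. Let $\bar x$ be the trajectory with $e=0$ and $\bar x(t_0)=x(t_0)-W\varphi(x(t_0))$, and put $\Delta=x-\bar x$. Since $\varphi(\bar x(t))=0$ for $t\ge t_0$,
$$|\varphi(x(t))-W^{\mathsf T}\Delta(t)|\le C\ell\,|P\Delta(t)|.$$
Both sides vanish at $t_0$. Dividing by $t-t_0$ and taking the limit gives $|\dot\varphi-W^{\mathsf T}\dot\Delta|\le C\ell|\dot\Delta|$ at $t_0$. There, $\dot\Delta=A_\varepsilon W\varphi+g(x)-g(\bar x)+e$ and $|g(x)-g(\bar x)|\le\ell|\varphi|$. This proves (2). ∎

### 3.3 Partial models from samples

In (2), model errors in the stable directions are multiplied by the small factor $\ell$. It is therefore enough to learn the terms of degree $k$ only through $W^{\mathsf T}f_k$, which gradient samples provide cheaply.

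**Lemma 3.** *Let $k\ge1$ and $0<\varrho\le1/2$. From*
$$n_k=(r+p+1)\binom{N+k-1}{k-1}\quad(k\ge2),\qquad n_1=0,$$
*samples one can construct polynomial maps $\tilde f$ and $\tilde G$ with the following properties. They satisfy $\tilde f(0)=0$, $D\tilde f(0)=A$ and $\tilde G(0)=B$, and their homogeneous parts have norm at most $2M$. For every admissible model consistent with the data and all $|x|\le\varrho$,*
$$|f-\tilde f|\le C\varrho^{k-1}|x|,\qquad |W^{\mathsf T}(f-\tilde f)|\le C\varrho^k|x|,\qquad \|G-\tilde G\|\le C\varrho^k. \tag{3}$$

*Proof.* For $k=1$, take $\tilde f=Ax$ and $\tilde G=B$.

For $k\ge2$, choose $\binom{N+k-1}{k-1}$ points $x_i$ in the unit ball that are unisolvent for polynomials of degree less than $k$. At each point $\tau x_i$, take $p+1$ state samples to obtain $f$ and $G$, and $r$ gradient samples to obtain $W^{\mathsf T}Df$.

Each of these three maps $Y$ satisfies $Y(\tau x)=\sum_{j<k}\tau^jY_j(x)+O(\tau^k)$, uniformly over admissible models. Interpolation thus recovers every $Y_j$ with $j<k$ up to $O(\tau)$. The implied constants here may depend on the dimensions and on $k$. Choose $\tau$ so small that all these errors are at most $\varrho^k$. Euler's identity $W^{\mathsf T}f_k(x)=W^{\mathsf T}Df_k(x)x/k$ then gives $W^{\mathsf T}f_k$ to the same accuracy.

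Let $\tilde f$ be $Ax$ plus the estimates of $f_2,\dots,f_{k-1}$ and $WW^{\mathsf T}f_k$. Let $\tilde G$ be $B$ plus the estimates of $G_1,\dots,G_{k-1}$. Up to the interpolation errors,
$$f-\tilde f=Pf_k+\sum_{j>k}f_j,\qquad G-\tilde G=\sum_{j\ge k}G_j.$$
Summing geometric series gives (3). ∎

### 3.4 Controller inference with a guaranteed radius

Below, $c_0=c_0(M)\le1/2$ is a sufficiently small constant. Maps defined on the ball $|x|\le\varrho$ are extended to $\mathbb R^N$ by composing with the nearest-point projection onto that ball. This preserves Lipschitz constants.

> **Algorithm 1: Controller inference of order $k$.**
>
> 1. Set $\varrho=c_0\delta^{1/k}$ if the energy is unknown, and $\varrho=c_0\delta^{1/(2k)}$ if it is known.
> 2. Determine $W$ and $\widehat K$ for $(A_\varepsilon,B)$ as in Lemma 1.
> 3. Construct $\tilde f$ and $\tilde G$ as in Lemma 3. Put $\tilde y=\tilde G^{\mathsf T}\nabla E$ if the energy is known, and $\tilde y=0$ otherwise.
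> 4. Construct $\varphi$ as in Lemma 2 for $g=\tilde f-\varepsilon\tilde G\tilde y-A_\varepsilon x$, defined on $|x|\le\varrho$.
> 5. Return $\kappa=\widehat K\varphi-\varepsilon\tilde y$, defined on $|x|\le\varrho$.

**Theorem 1.** *For all $N,r,p$ and $k\ge1$,*
$$\mathcal R(n_k)\ge c\,\delta^{1/k},\qquad \mathcal R_E(n_k)\ge c\,\delta^{1/(2k)}.$$
*Algorithm 1 achieves these radii. Solutions that start within them satisfy $|x(t)|\le Ce^{-c\delta t}|x(0)|$.*

For $k=1$ and unknown energy, we have $g=0$. The feedback is then $\widehat KW^{\mathsf T}x$, which is the controller of [1] with a reduced gain as in (A2). For $k=1$ and a known quadratic energy, the feedback is also linear. It consists of the damping term and the controller of [1] for the damped system.

*Proof of Theorem 1.* By (1) and (A3), $\|Dg(x)\|\le C|x|$ for $|x|\le\varrho$. Lemma 2 thus applies with $\ell=C\varrho$.

Fix an admissible model consistent with the data, and a closed-loop solution while it stays in this ball. Write $v=\widehat K\varphi$ and $u=v-\varepsilon\tilde y$. Then $\dot x=A_\varepsilon x+g(x)+e$, where
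$$e=(f-\tilde f)-\varepsilon(G-\tilde G)\tilde y+Gv.$$
From (3) and $|\tilde y|\le C|x|$,
$$|e|\le C\varrho^{k-1}|x|+C|\varphi|,\qquad |W^{\mathsf T}e-\widehat B\widehat K\varphi|\le C\varrho^k|x|+C\varrho|\varphi|.$$
With $X=\widehat A+\widehat B\widehat K$, inequality (2) yields
$$|\dot\varphi-X\varphi|\le C\varrho|\varphi|+C\varrho^k|x|.$$
The matrix $Q=\int_0^\infty e^{X^{\mathsf T}t}e^{Xt}\,dt$ satisfies $X^{\mathsf T}Q+QX=-I$ and $cI\preceq Q\preceq CI$. For $\Phi=(\varphi^{\mathsf T}Q\varphi)^{1/2}$ and small $c_0$, we obtain
$$\dot\Phi\le-c\Phi+C\varrho^k|x|\quad\text{almost everywhere}. \tag{4}$$
This includes the zeros of $\Phi$, where its derivative vanishes whenever it exists.

Since $H\ge1/(2M)$ on $\ker W^{\mathsf T}$, we have $x^{\mathsf T}Hx\ge c|x|^2-C|W^{\mathsf T}x|^2$. Also, $|W^{\mathsf T}x|\le|\varphi|+C\varrho|x|$ and $|E-\frac12x^{\mathsf T}Hx|\le C\varrho|x|^2$. For small $c_0$, it follows that $E\ge c|x|^2-C\Phi^2$. For a sufficiently large constant $\gamma=\gamma(M)$, the function
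$$V=E+\gamma\Phi^2\quad\text{satisfies}\quad c|x|^2\le V\le C|x|^2.$$
With $y=G^{\mathsf T}\nabla E$, assumption (A3) gives $\dot E\le-\delta|x|^2+y^{\mathsf T}u$.

*Unknown energy.* Here $u=v$, so $y^{\mathsf T}u\le C|x|\Phi$. With (4), this gives $\dot V\le-\delta|x|^2+C|x|\Phi$, and hence $\frac{d}{dt}\sqrt V\le-c\delta|x|+C\Phi$. Put $U=\sqrt V+\gamma'\Phi$, with $\gamma'=\gamma'(M)$ large enough that (4) absorbs the last term. Then
$$\dot U\le-(c\delta-C\varrho^k)|x|,\qquad\text{where }\varrho^k\le c_0\delta.$$

*Known energy.* Here $\tilde y=(v-u)/\varepsilon_0$ and $|y-\tilde y|\le C\varrho^k|x|$. Maximizing over $|u|$ gives
$$y^{\mathsf T}u\le-\frac{|u|^2}{\varepsilon_0}+\Big(\frac{|v|}{\varepsilon_0}+C\varrho^k|x|\Big)|u|\le C\Phi^2+C\varrho^{2k}|x|^2.$$
By (4), $\frac{d}{dt}\Phi^2\le-c\Phi^2+C\varrho^{2k}|x|^2$. For large $\gamma$, therefore,
$$\dot V\le-(\delta-C\varrho^{2k})|x|^2,\qquad\text{where }\varrho^{2k}\le c_0\delta.$$
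In this case put $U=\sqrt V$.

In both cases, $c|x|\le U\le C|x|$, and $\dot U\le-c\delta U$ once $c_0$ is small. Solutions with $|x(0)|\le c\varrho$ thus remain in the ball of radius $\varrho$ and decay as claimed. ∎

## 4 Lower bounds on the number of samples

The radii of Theorem 1 cannot be improved by more than a constant factor until the number of samples gains another factor of order $N$, for fixed $k$.

**Theorem 2.** *Let $r=p=1$, $N\ge4$ and $k\ge1$. If*
$$n<\frac1{2k+2}\binom{N+k-3}{k},$$
*then $\mathcal R(n)\le10\,\delta^{1/k}$ and $\mathcal R_E(n)\le2\,\delta^{1/(2k)}$.*

The theorem covers all continuous static feedbacks. It places no bound on gain, input size, overshoot or convergence time. We first show that a polynomial can be hidden from the data, and then use it to build two models with conflicting requirements on the feedback.

### 4.1 Hidden polynomials and curves of steady states

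Let $q$ be a homogeneous polynomial of degree $k+1$ in $h\in\mathbb R^m$, and put $T=\nabla q/(k+1)$. Then $h^{\mathsf T}T(h)=q(h)$. We call $q$ *normalized* if $\|q\|=1$ and $q(v)=1$ for some unit vector $v$. In that case, (1) and the Lagrange condition at $v$ give
$$|T(h)|\le|h|^k,\qquad q(\tau v)=\tau^{k+1},\qquad T(\tau v)=\tau^kv. \tag{5}$$

**Lemma 4.** *Split the state as $x=(z,h)$ with $h\in\mathbb R^m$. For any $n<\binom{m+k}{k}/(2k+2)$ samples, there is a normalized $q$ such that none of the samples changes when a term*
$$\big(d\,q(h),\ l(z,u)\,T(h)\big)$$
*is added to the model. Here $d$ is any constant vector and $l$ is any linear function.*

*Proof.* Let $h_i$ be the $h$-component of the $i$th sample point. For a gradient sample, let $\lambda_i$ be the $h$-component of its direction, and otherwise put $\lambda_i=0$. Impose
$$T(h_i)=0,\qquad DT(h_i)^{\mathsf T}\lambda_i=0.$$
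These are at most $2mn$ linear conditions on a space of dimension $\binom{m+k}{k+1}=\frac m{k+1}\binom{m+k}{k}>2mn$. Take a nonzero solution and normalize it.

Both $q$ and $\nabla q$ vanish at every $h_i$, so the added term vanishes at every sample point. By the product rule, its only remaining contribution to a gradient sample is $l\,\lambda_i^{\mathsf T}DT(h_i)$, which is zero. ∎

**Lemma 5.** *Let $p=1$, and let $\kappa$ achieve radius $R$ for $F$. On every connected set of pairs $(x,u)$ with $F(x,u)=0$ and $0<|x|\le R$, the function $\kappa(x)-u$ has a constant, nonzero sign.*

*Proof.* A zero of this continuous function would be a nonzero closed-loop equilibrium within radius $R$. ∎

### 4.2 Two models with the same energy

Let $x=(\xi,h)\in\mathbb R\times\mathbb R^{N-1}$ and $\sigma=\pm1$, and let $q$ be normalized or zero. Consider
$$\dot\xi=\xi+u+\sigma q(h),\qquad \dot h=-\delta h+\xi^2h+\sigma(\xi-u)T(h). \tag{6}$$
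Conditions (A1) and (A2) hold, with $W^{\mathsf T}x=\xi$ and $\widehat K=-2$. For $E=\frac12(|h|^2-\xi^2)$ and $u=0$,
$$\dot E=-\delta|h|^2-(1-|h|^2)\xi^2\le-\delta|x|^2\qquad(|x|\le1/2).$$
All these models are thus admissible, with the same linearization and the same energy.

**Proposition 1.** *If $q$ is normalized, no feedback achieves a radius $R\ge2\delta^{1/(2k)}$ for both signs in (6).*

*Proof.* Suppose that $\kappa$ does, and first take $\sigma=1$. We construct a curve of steady states in two pieces.

For $0\le\tau\le\tau_*:=\delta^{1/(2k)}$, let $\xi(\tau)$ be the nonnegative root of
$$\xi^2+2\tau^{k-1}\xi=\delta-\tau^{2k}.$$
It is continuous and at most $\sqrt\delta$, with $\xi(0)>0$ and $\xi(\tau_*)=0$.

- The first piece is $h=0$, $u=-\xi$, for $0<\xi\le\xi(0)$.
- The second piece is $h=\tau v$, $\xi=\xi(\tau)$, $u=-\xi(\tau)-\tau^{k+1}$, for $0\le\tau\le\tau_*$.

By (5), both pieces consist of steady states. They join at $\tau=0$ and satisfy $0<|x|\le\sqrt2\,\tau_*$. The curve ends at $x_*=(0,\tau_*v)$ with $u=-\tau_*^{k+1}$.

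The line $h=0$ carries closed-loop solutions with $\dot\xi=\xi+\kappa(\xi,0)$. If $\kappa>u$ on the first piece, then $\dot\xi>0$ for all small $\xi>0$, which prevents convergence. By Lemma 5, $\kappa<u$ on the whole curve. In particular, $\kappa(x_*)<0$.

The substitution $(\xi,u)\mapsto(-\xi,-u)$ exchanges the two signs in (6) and fixes $x_*$. The model with $\sigma=-1$ therefore requires $\kappa(x_*)>0$, a contradiction. ∎

### 4.3 Two models with different energies

To reach the smaller radius $\delta^{1/k}$, we let the input excite a weakly damped state $a$. The sign with which this changes the energy depends on a cross term that the data do not reveal.

Put $\mu=2\delta$ and $\rho=\mu^{1/k}$. Let $\omega=0$ if $k=1$ and $\omega=1/8$ if $k\ge2$, and put $w=\omega\mu/\rho^2\le1/8$. For $x=(\xi,a,b,h)\in\mathbb R^3\times\mathbb R^{N-3}$, $\sigma=\pm1$, and $q$ normalized or zero, consider
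$$\begin{aligned}
\dot\xi&=\xi+u-6\sigma q(h),\\
\dot a&=-\mu a-w|h|^2a+u-6\sigma q(h),\\
\dot b&=-\mu b+w|h|^2b+2q(h),\\
\dot h&=-\mu h+w(a^2-b^2)h+(5\sigma a+b-6\sigma\xi)\,T(h).
\end{aligned}\tag{7}$$
The terms containing $q$ and $T$ have norm at most $\sqrt{76+62}<11.8$, and the terms containing $w$ have norm at most $1/8$. Thus (A1) holds. Condition (A2) again holds with $W^{\mathsf T}x=\xi$ and $\widehat K=-2$.

An energy is
$$E_\sigma=\tfrac12\big(-\xi^2+a^2+\sigma ab+b^2+|h|^2\big).$$
Indeed, the coefficients of $w|h|^2$ and of $q(h)$ in $\dot E_\sigma$ are, respectively,
$$-a\big(a+\tfrac\sigma2b\big)+b\big(b+\tfrac\sigma2a\big)+a^2-b^2=0,$$
$$6\sigma\xi-6\sigma\big(a+\tfrac\sigma2b\big)+2\big(b+\tfrac\sigma2a\big)+5\sigma a+b-6\sigma\xi=0.$$
For $u=0$, this leaves
$$\dot E_\sigma=-\xi^2-\mu(a^2+\sigma ab+b^2+|h|^2)\le-\delta|x|^2.$$
The Hessian of $E_\sigma$ has norm $3/2$ and is at least $1/2$ on $\{\xi=0\}$. All models (7) are thus admissible, and they share one linearization.

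**Proposition 2.** *If $q$ is normalized, there is a state $x_*$ with $W^{\mathsf T}x_*=0$ that has the following property. Every feedback that achieves a radius $R\ge10\delta^{1/k}$ for (7) with sign $\sigma$ satisfies $\sigma\kappa(x_*)>0$. In particular, no feedback achieves such a radius for both signs.*

*Proof.* Take $\sigma=1$. For $0\le\tau\le1$, put
$$h=\rho\tau v,\qquad a=\rho\alpha,\qquad b=\rho\beta,\qquad \beta=\frac{2\tau^{k+1}}{1-\omega\tau^2},$$
$$\xi=-\mu\rho(1+\omega\tau^2)\alpha,\qquad u=-\xi+6\mu\rho\tau^{k+1}.$$
By (5), $q(h)=\mu\rho\tau^{k+1}$ and $T(h)=\mu\tau^kv$. Also $w|h|^2=\mu\omega\tau^2$. Hence the first three right-hand sides of (7) vanish for every $\alpha$. The fourth equals $\mu\rho\tau\,(\omega\alpha^2+S\alpha-D)\,v$, where
$$S(\tau)=\tau^{k-1}\big(5+6\mu(1+\omega\tau^2)\big),\qquad D(\tau)=1-\beta\,(\tau^{k-1}-\omega\beta).$$

Since $\omega\beta\le\frac27\tau^{k+1}$, we have $D\le1=D(0)$. Moreover, $D(1)=-1$ if $k=1$, and $D(1)=-31/49$ if $k\ge2$. Let $\tau_*\in(0,1)$ be the first zero of $D$.

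On $[0,\tau_*]$, let $\alpha(\tau)$ be the nonnegative root of $\omega\alpha^2+S\alpha=D$. It is continuous, because either $\omega>0$ or $S\ge5$. It satisfies $\alpha(0)>0$, $\alpha(\tau_*)=0$ and $\alpha\le\sqrt8$. This gives a curve of steady states. At $\tau=0$, it joins the segment of steady states
$$b=0,\quad h=0,\quad \xi=-\mu a,\quad u=\mu a,\qquad 0<a\le\rho\alpha(0). \tag{8}$$
On both pieces,
$$0<|x|^2\le\rho^2\Big(8\big(\tfrac98\big)^2+8+\big(\tfrac{16}7\big)^2+1\Big)<25\rho^2\le\big(10\delta^{1/k}\big)^2.$$
The curve ends at a state $x_*$ with $\xi=a=0$ and input $u_*=6\mu\rho\tau_*^{k+1}>0$. By Lemma 5, $\kappa-u$ has one sign on the whole curve.

To find this sign, consider the closed-loop solutions in the plane $b=0$, $h=0$. They satisfy $\dot\xi=\xi+\kappa$ and $\dot a=-\mu a+\kappa$. The function $\zeta=a-\xi$ has derivative $\dot\zeta=-\mu a-\xi$ and is therefore $C^2$ in time. Near the origin, a point with $\dot\zeta=0$ and $\zeta>0$ lies on the segment (8), and there
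$$\ddot\zeta=(1+\mu)(\mu a-\kappa).$$

Suppose that $\kappa<u=\mu a$ on (8). Start a solution with $\zeta>0$ and $\dot\zeta>0$ so close to the origin that, by stability, $|a|<\rho\alpha(0)$ for all time. At a first zero of $\dot\zeta$, we would have $\zeta>0$ and $\ddot\zeta\le0$, contrary to the last display. Thus $\zeta$ increases forever, and the solution does not converge to the origin. It follows that $\kappa>u$ on the curve, and so $\kappa(x_*)>u_*>0$.

The substitution $(\xi,a,u)\mapsto(-\xi,-a,-u)$ exchanges the two signs in (7) and fixes $x_*$. This gives the claim for $\sigma=-1$. ∎

*Proof of Theorem 2.* Take any $n$ samples from the model (7) with $q=0$. Lemma 4 with $m=N-3$ gives a normalized $q$ for which both signs in (7) reproduce these samples. By Proposition 2, the data are not informative for any radius $R\ge10\delta^{1/k}$. The same argument with (6), $m=N-1$ and Proposition 1 gives the bound for a known energy. ∎

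Within each of the families (6) and (7), all models coincide on the invariant subspace $h=0$. This subspace contains the unstable manifold, which is the $\xi$-axis. Theorem 2 therefore remains true if the unstable manifold and the exact dynamics on it are supplied for free.

## 5 Consequences for context-aware controller inference

Throughout this section, $r=p=1$ and $N\ge4$.

### 5.1 Samples needed for a prescribed radius

**Corollary 1.** *For exact samples, the following statements hold.*

1. *If $n<(N-2)/4$, then $c\delta\le\mathcal R(n)\le10\delta$ and $c\sqrt\delta\le\mathcal R_E(n)\le2\sqrt\delta$.*
2. *Let $0<\theta<1$ with $1/\theta\notin\mathbb N$, and let $\delta\le\delta_0(\theta,M)$. The least $n$ with $\mathcal R(n)\ge\delta^\theta$ is $\Theta(N^{\lfloor1/\theta\rfloor})$, with constants depending only on $\theta$. The same holds for the least $n$ with $\mathcal R_E(n)\ge\delta^{\theta/2}$.*
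3. *Fix $0<R\le c/2$, with $c$ from Theorem 1. Let $\delta\le\delta_0(R,M)$ and $N\ge\log^2(1/\delta)$. With or without a known energy, the least number of samples that guarantees radius $R$ is $N^{\Theta(\log(1/\delta))}$, with constants depending only on $R$ and $M$.*

*Proof.* Part 1 is the case $k=1$ of Theorems 1 and 2.

For part 2, put $j=\lfloor1/\theta\rfloor$, so that $1/(j+1)<\theta<1/j$. Apply Theorem 1 with $k=j+1$ and Theorem 2 with $k=j$.

For part 3, apply Theorem 1 with $k=\lceil\log_2(1/\delta)\rceil$ and use $n_k\le3(N+1)^{k-1}$. Then apply Theorem 2 with $k=\lfloor\log(1/\delta)/(2\log(20/R))\rfloor$, for which both of its radii are less than $R$. For small $\delta$, we have $3\le k\le\sqrt N$, and so $\binom{N+k-3}{k}\ge(N/k)^k\ge N^{k/2}$. ∎

### 5.2 Acting only on the unstable coordinates

When the energy is known, restricting the feedback to the open-loop unstable coordinates has a cost that no amount of data removes.

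**Corollary 2.** *For $\delta<1/10$, there is an admissible quadratic model with four states for which no feedback of the form $\widehat\kappa(W^{\mathsf T}x)$ achieves radius $10\delta$, whereas a linear feedback achieves radius $c\sqrt\delta$.*

*Proof.* Take (7) with $N=4$, $k=1$, $\sigma=1$ and $q=h^2$. A feedback of the stated form vanishes at $x_*$, so Proposition 2 excludes it. Theorem 1 with $k=1$ and the quadratic energy $E_1$ gives the linear feedback. ∎

### 5.3 Inexact samples

With a fixed level of adversarial measurement error, the first improvement already takes exponentially many samples. This also holds for procedures that may fail with small probability.

**Corollary 3.** *Let $\delta<1/10$ and let the energy be unknown. Suppose that samples are taken with $|x|<1$ and $|\lambda|\le1$, and are returned with adversarial errors of norm at most $\eta$. For every adaptive, randomized procedure that uses $n$ samples, there is an admissible model on which its feedback fails to achieve radius $10\delta$ with probability at least*
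$$\tfrac12-2n\exp\!\big(-(N-3)\eta^2/2312\big).$$

*Proof.* Use (7) with $k=1$ and $q(h)=(v^{\mathsf T}h)^2$. Choose $\sigma$ uniformly, and independently choose $v$ uniformly on the unit sphere of $\mathbb R^{N-3}$. For $|z|\le1$, the spherical cap bound [18, Lem. 2.2] gives $\Pr(|v^{\mathsf T}z|>t)\le2e^{-(N-3)t^2/2}$.

Run the procedure with exact answers from the model $q=0$. Its sample points and directions are then independent of $v$. Put $t=\eta/34$. With probability at least $1-4ne^{-(N-3)t^2/2}$, all $|v^{\mathsf T}h_i|$ and $|v^{\mathsf T}\lambda_i|$ are at most $t$.

In the notation of Lemma 4, the hidden term in (7) has $|d|\le9$ and $\|l\|\le8$, and $l$ does not depend on $u$. On the above event, this term changes each state sample by at most $17t$ and each gradient sample by at most $(18+8+8)t=\eta$. The adversary can thus give the same answers for both signs. By Proposition 2, the resulting feedback fails for at least one of them. Averaging over $v$ and $\sigma$ proves the claim. ∎

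## 6 Conclusions

For the weakly damped systems considered here, the data needed for stabilization depend sharply on the required region of attraction. With unknown energy, the controller of [1] has the optimal worst-case radius, of order $\delta$, until about $N$ samples are available. Center-stable manifolds of partial models give each further root of $\delta$ at the cost of one more factor of $N$, and no continuous static feedback can be guaranteed to do better by more than a constant factor. A known energy halves every exponent without additional samples.

The upper bounds count exact samples, which may lie very close to the steady state, and do not bound the cost of evaluating the manifold. The lower bounds do not cover dynamic or discontinuous controllers. For exact samples, they also leave open what a randomized procedure can achieve if it may fail with small probability and need not certify its result.
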